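# An Optimal Generalization Bound from the Ranked Margins

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shawe-Taylor and Cristianini [18] bounded the generalization error of a classifier by the norm of its slack variables and the fat-shattering dimension of its class. Their theorem and its later refinements consult the dimension at one scale only. We show that all scales can be used together. If $\gamma_1\le\dots\le\gamma_m$ are the training margins, then apart from a confidence term the error is of order at most $\frac1m\sum_i\min\{1,\mathrm{fat}(\gamma_i/2)/i\}$. We prove a matching lower bound for every fat-shattering function and every sequence of margins, and show that the optimal leading constant is 1. The gain over the best possible bound at a single scale can be almost a factor of $\log m$. We deduce optimal bounds in terms of the slack norms and other training losses, including a bound for the logistic loss with no logarithm of the sample size. The last section treats regression.

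## 1 Introduction

The error of a thresholded real-valued function can be bounded through its margins on the training set and the fat-shattering dimension of the class from which it was chosen. The first results of this kind used the smallest margin [17], or the proportion of margins below a given level [5]. Even when that level is optimised, the resulting bound reads the margin distribution at a single point, as Gao and Zhou [9] have stressed.

Shawe-Taylor and Cristianini [18, 19] proposed using the norm $D$ of the amounts by which the training points fall short of a target margin $\gamma$. Their main theorem gives an error of order $(\mathrm{fat}(\gamma/16)+D^2/\gamma^2)\log^2(m)/m$. This leaves open which function of the margin distribution gives the best bound.

We answer that question for classes described by their fat-shattering dimension. With the margins ranked as $\gamma_1\le\dots\le\gamma_m$, the function is

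$$\Phi=\sum_{i=1}^m\min\Big\{1,\ \frac{\mathrm{fat}(\gamma_i/2)}{i}\Big\}.$$

Theorem 4.3 shows that, with probability $1-\delta$, every function in the class has error at most $23(\Phi+\ln(e/\delta))/m$. Theorem 4.4 shows that an error of order $\Phi/m$ can occur, whatever the fat-shattering function, the sample size and the prescribed margins. When $\Phi$ is large compared with $\ln(e/\delta)$ and with the number of its terms that equal 1, both bounds are $(1+o(1))\Phi/m$. We then obtain the optimal form of the theorem of [18], for the slack norms and for more general training losses, and we apply the result to regression.

Throughout, $\mathcal F$ is a class of real-valued functions on a domain $X$, and $\theta$ is a fixed threshold. The training sequence $S$ consists of $m$ independent examples from a distribution $P$ on $X\times\{-1,1\}$. The *margin* of $f$ at $(x,y)$ is $y(f(x)-\theta)$, and

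$$\mathrm{er}(f)=P\{y(f(x)-\theta)\le0\}.$$

This is at least the error of the classifier that outputs 1 exactly when $f\ge\theta$, and in our lower bounds the two are equal. We assume that the events and suprema below are measurable, as they are for a countable class of measurable functions. No boundedness or compactness is needed. We write $\ln_+u=\ln\max\{1,u\}$.

**Definition 1.1** *For $\gamma>0$, the class $\mathcal F$ $\gamma$-shatters the points $x_1,\dots,x_s$ if there are levels $r_1,\dots,r_s$ such that each $b\in\{-1,1\}^s$ admits an $f\in\mathcal F$ with $b_i(f(x_i)-r_i)\ge\gamma$ for all $i$. The supremum of the sizes of such sets is $\mathrm{fat}(\gamma)=\mathrm{fat}_{\mathcal F}(\gamma)$. For $\gamma\le0$ we put $\mathrm{fat}(\gamma)=\infty$.*

**Definition 1.2** *An example at which $f$ has margin $\gamma$ has* capacity *$\mathrm{fat}(\gamma/2)$ under $f$. Let $\gamma_1(f)\le\dots\le\gamma_m(f)$ be the margins of $f$ on $S$, and let $c_1\ge\dots\ge c_m$ be the corresponding capacities. We set*

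$$\Phi(f)=\sum_{i=1}^m\min\{1,c_i/i\},\qquad h(f)=|\{i:c_i\ge i\}|,\qquad n_s(f)=|\{i:c_i\ge s\}|.$$

*The same formulae define $\Phi$, $h$ and $n_s$ for any real sequence $\gamma_1\le\dots\le\gamma_m$.*

Note that increasing a margin cannot increase any of these quantities.

## 2 Bounds at a Single Scale

We first recall the result to be improved. For $p>0$ let

$$D_p(f,\gamma)=\Big(\sum_{i=1}^m\max\{0,\gamma-\gamma_i(f)\}^p\Big)^{1/p}.$$

**Theorem 2.1** [18, Theorem 4.12] *Suppose that $\mathcal F$ takes values in $[a,b]$ and that its restriction to each finite set is compact. Fix $\eta>0$. With probability $1-\delta$, for all $0<\gamma<b-a$, the classifier obtained from any $f\in\mathcal F$ has error at most*

$$\epsilon=\frac2m\Big(k\log_2\big(65m(1+\tilde D)^2\big)\log_2\big(9em(1+\tilde D)\big)+\log_2\frac{64m^{1.5}(b-a)}{\delta\eta}\Big).$$

*Here $\tilde D=2(D_2(f,\gamma)+\eta)/\gamma$ and $k=\lceil\mathrm{fat}(\gamma/16)+64\tilde D^2\rceil$. It is required that $m\ge2/\epsilon$ and that no misclassified training point is an atom.*

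The two logarithms come from the covering estimate of Alon *et al.* [2], since refined by Rudelson and Vershynin [16] and by Aiyer *et al.* [1]. Alon, Hanneke, Moran and Waknine [3] obtained uniform convergence at the optimal scale with the optimal square-root rate. Fast-rate margin bounds for general classes, with polylogarithmic factors, appear in [20, 8].

Sharp bounds are known when a single margin level is used. For halfspaces, Larsen and Schalburg [14] determined the trade-off between a level and the proportion of margins below it, matching a lower bound of Grønlund, Kamma and Larsen [10]. For voting classifiers, Høgsgaard proved the following.

**Theorem 2.2** [12] *Let $\mathcal F$ be the convex hull of a $\{-1,1\}$-valued class of VC dimension $V$. Let $\theta=0$, fix $\gamma\in(0,1]$ and put $d=V/\gamma^2$. With probability $1-\delta$, every $f\in\mathcal F$ with $\gamma_1(f)>\gamma$ satisfies*

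$$\mathrm{er}(f)=O\Big(\frac{d(1+\ln_+(m/d))+\ln(e/\delta)}m\Big).$$

His proof uses the class only to bound the size of a shattered set, so it applies to any class with $d=\mathrm{fat}(\gamma/2)$. We regard it as the closest earlier result. The $\epsilon$-net theorem for partial concept classes of Bourneuf, Charbit and Thomassé [6] is of the same kind. When all margins equal $\gamma$ and $1\le d\le m$, our $\Phi$ is of order $d\ln(em/d)$, and we recover this rate. Section 5 shows that in general $\Phi$ can be smaller than every single-scale bound by an unbounded factor.

For linear functions on a Hilbert space more is known. The PAC-Bayes bound of Langford and Shawe-Taylor [13] uses all the margins, and Hanneke and Kontorovich [11] removed the logarithm for the maximal margin hyperplane. Both arguments rely on Euclidean geometry, which a general class lacks.

Our proof borrows two devices. The first is a ghost sample consisting entirely of errors, used in [12] and, in the moment form that we need, in [11]. The second is the random sampling method of Clarkson and Shor [7]. The expected number of patterns on a random subset also serves as a potential in [21]. The new step is a recursion in which one generating function is estimated at a decreasing sequence of sampling rates, with a different margin at each rate.

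## 3 Counting Sets of Errors

This section concerns a fixed sequence of examples. A family $\mathcal H$ of sets *shatters* $U$ if every subset of $U$ has the form $H\cap U$ with $H\in\mathcal H$. The only outside result that we need is Pajor's form of the Sauer–Shelah lemma.

**Lemma 3.1** [15] *A family $\mathcal H$ of subsets of a finite set shatters at least $|\mathcal H|$ sets.*

Fix examples $(x_1,y_1),\dots,(x_n,y_n)$, with repetitions allowed. For $f\in\mathcal F$ let $A_f$ be the set of indices at which the margin of $f$ is at most 0. For an integer $d\ge0$ let $B_f^d$ be the set of indices whose capacity under $f$ exceeds $d$. Thus $A_f\subseteq B_f^d$.

Given a non-empty subclass $\mathcal F'\subseteq\mathcal F$, let $\mathcal K$ be the family of sets that are contained in $A_f$ for some $f\in\mathcal F'$. Put

$$Z(\rho)=\sum_{T\in\mathcal K}\rho^{|T|},\qquad Z_d(\rho)=\sum_{T\in\mathcal K,\ |T|\le d}\rho^{|T|}.$$

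Then $Z_0(\rho)=1$, and a term by term comparison gives

$$Z_d(\rho)\le(\rho/\rho')^d\,Z(\rho')\qquad\text{for }0<\rho'\le\rho.\tag{1}$$

The function $Z$ does not refer to any scale. This will allow us to apply the next lemma repeatedly with different values of $d$.

**Lemma 3.2** *Let $\mathcal T\subseteq\mathcal K$, and suppose that each $T\in\mathcal T$ admits an $f\in\mathcal F'$ with $T\subseteq A_f$ and $|B_f^d\setminus T|\le K$. Then for $0<\rho<1$,*

$$(1-\rho)^K\sum_{T\in\mathcal T}\rho^{|T|}\le Z_d(\rho).$$

**Proof:** Let $R$ contain each index independently with probability $\rho$, and let

$$\mathcal H_R=\{A_f\cap R:\ f\in\mathcal F',\ A_f\cap R=B_f^d\cap R\}.$$

Take $T\in\mathcal T$ and a function $f$ as in the hypothesis. The event $B_f^d\cap R=T$ has probability at least $\rho^{|T|}(1-\rho)^K$. On this event $T\subseteq A_f\cap R\subseteq B_f^d\cap R=T$, so $T\in\mathcal H_R$. Hence $\mathbb E|\mathcal H_R|$ is at least the left-hand side of the assertion.

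Now let $U$ be shattered by $\mathcal H_R$. It lies inside a member of $\mathcal H_R$, so $U\subseteq R$ and $U\in\mathcal K$. We claim that $|U|\le d$, and may assume $U\neq\emptyset$.

For each $V\subseteq U$ choose $f_V\in\mathcal F'$ with $A_{f_V}\cap U=B^d_{f_V}\cap U=V$. Let $\gamma$ be the least of the finitely many margins of $f_V$ at $i$, over all $V\subseteq U$ and $i\in U\setminus V$. Each of these margins has capacity at most $d$, so $\gamma>0$ and $\mathrm{fat}(\gamma/2)\le d$. With $r_i=\theta+y_i\gamma/2$ we have

$$y_i(f_V(x_i)-r_i)\le-\gamma/2\quad(i\in V),\qquad y_i(f_V(x_i)-r_i)\ge\gamma/2\quad(i\in U\setminus V).$$

Every sign pattern about the levels $r_i$ is therefore realised. This forces the points $x_i$, $i\in U$, to be distinct, and shows that they are $\gamma/2$-shattered. The claim follows.

By Lemma 3.1, $|\mathcal H_R|$ is at most the number of $U\in\mathcal K$ with $|U|\le d$ and $U\subseteq R$. That number has expectation $Z_d(\rho)$. ∎

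We next group the functions according to the shape of their margin distribution.

**Definition 3.3** *A* type *is a sequence $\tau=(k,d,d_1,d_2,\dots)$ of non-negative integers with $d\ge d_1\ge d_2\ge\cdots$ and $\sigma=\sum_{j\ge1}d_j$ finite. A function $f$ has type $\tau$ on a sequence of $m$ examples if, on that sequence,*

$$n_{d+1}(f)\le k\qquad\text{and}\qquad n_{d_j+1}(f)\le k+e^j(d_j+1)\quad\text{for all }j\ge1.$$

A function may have many types, and the order of the examples plays no part.

**Lemma 3.4** *Fix $\rho\in(0,1)$, $\eta\in(0,1]$, a type $\tau$, and a sequence of $m+t$ examples. Let $\mathcal T$ consist of the sets $T$ of $t$ indices for which some $f\in\mathcal F$ satisfies $T\subseteq A_f$ and has type $\tau$ on the other $m$ examples. Then $|\mathcal T|\le M_\tau(e^\eta/\rho)^t$, where*

$$\ln M_\tau=k\Big(\ln\frac1{1-\rho}+\eta\rho\Big)+d\ln\frac e\eta+(1+3\eta)\sigma+\frac{3\eta}2.$$

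**Proof:** We may assume $\mathcal T\ne\emptyset$. Choose one function for each $T\in\mathcal T$ as in the statement, and let $\mathcal F'$ be the set of chosen functions. Put $\rho_j=\eta\rho e^{-j}$ for $j\ge1$. The function chosen for $T$ satisfies $|B_f^d\setminus T|\le k$, so Lemma 3.2 and (1) give

$$|\mathcal T|\,\rho^t(1-\rho)^k\le Z_d(\rho)\le(e/\eta)^dZ(\rho_1).\tag{2}$$

It remains to bound $Z(\rho_1)$. For every $j\ge1$, each $f\in\mathcal F'$ satisfies

$$|B_f^{d_j}|\le K_j:=t+k+e^j(d_j+1).$$

We may therefore apply Lemma 3.2 to the whole of $\mathcal K$, with parameters $d_j$, $K_j$ and $\rho_j$. Since $-\ln(1-u)\le3u/2$ for $0\le u\le1/e$, this gives the first of the following inequalities, and (1) gives the second:

$$Z(\rho_j)\le e^{3\rho_jK_j/2}Z_{d_j}(\rho_j),\qquad Z_{d_j}(\rho_j)\le e^{d_j}Z(\rho_{j+1}).$$

Let $J\ge1$ be the first index with $d_J=0$, so that $J\le\sigma+1$. Applying the two inequalities alternately until we reach $Z_{d_J}(\rho_J)=1$, we find

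$$\begin{aligned}\ln Z(\rho_1)&\le\sigma+\frac32\sum_{j=1}^J\rho_jK_j\\&\le\sigma+\frac{3\eta\rho(t+k)}{2(e-1)}+\frac{3\eta}2(\sigma+J)\\&\le(1+3\eta)\sigma+\eta t+\eta\rho k+\frac{3\eta}2.\end{aligned}$$

Substitution in (2) completes the proof. ∎

## 4 Generalization at All Scales

The count just obtained controls every moment of the largest error among the functions of a given type.

**Proposition 4.1** *Fix $\rho,\delta\in(0,1)$ and $\eta\in(0,1]$. With probability at least $1-\delta$, for all $f\in\mathcal F$ and all integers $d\ge0$,*

$$\rho e^{-6\eta}\,m\,\mathrm{er}(f)\le n_{d+1}(f)\ln\frac1{1-\rho}+\sum_{s=1}^d\ln_+\frac{n_s(f)}s+2(d+1)\ln\frac6\eta+\ln\frac1{\rho\delta}.$$

**Proof:** We repeatedly use $1-e^{-u}\ge u/2$ for $0\le u\le1$.

*A single type.* Let $Y_\tau$ be the supremum of $m\,\mathrm{er}(f)$ over the functions of type $\tau$ on $S$, with $Y_\tau=0$ if there are none. Append $t\ge1$ further independent examples to $S$, and form the family $\mathcal T$ of Lemma 3.4. Given $S$, a fixed $f$ has margin at most 0 at all the new examples with probability $\mathrm{er}(f)^t$. So the set of new indices belongs to $\mathcal T$ with conditional probability at least $(Y_\tau/m)^t$. By exchangeability, all sets of $t$ indices are equally likely to belong to $\mathcal T$. Hence

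$$\mathbb E\,(Y_\tau/m)^t\le\mathbb E|\mathcal T|\Big/\binom{m+t}t\le\frac{t!}{m^t}\,M_\tau\Big(\frac{e^\eta}\rho\Big)^t.$$

The outer inequality also holds for $t=0$, since $M_\tau\ge1$. With $\lambda=\rho e^{-2\eta}$, summation over $t$ gives

$$\mathbb E\,e^{\lambda Y_\tau}\le M_\tau\sum_{t\ge0}e^{-\eta t}\le2M_\tau/\eta.\tag{3}$$

*All types together.* For given $d$, the sequence $(d_j)$ is determined by the number of times it takes each of the values $1,\dots,d$. The sum of $e^{-\eta\sigma}$ over these sequences is therefore $\prod_{s=1}^d(1-e^{-\eta s})^{-1}\le(2/\eta)^d$. It follows that the weights

$$w_\tau=\frac{\eta\rho}2e^{-\eta\rho k}\cdot2^{-(d+1)}\cdot\Big(\frac\eta2\Big)^de^{-\eta\sigma}$$

have sum at most 1. By (3) and Markov's inequality, with probability at least $1-\delta$ every type satisfies

$$\begin{aligned}\lambda Y_\tau&\le\ln\frac{2M_\tau}{\eta w_\tau\delta}\\&=k\Big(\ln\frac1{1-\rho}+2\eta\rho\Big)+(1+4\eta)\sigma+d\ln\frac{4e}{\eta^2}+\ln\frac{8e^{3\eta/2}}{\eta^2}+\ln\frac1{\rho\delta}\\&\le e^{4\eta}\Big(k\ln\frac1{1-\rho}+\sigma+2(d+1)\ln\frac6\eta+\ln\frac1{\rho\delta}\Big).\end{aligned}\tag{4}$$

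The last line uses $\rho\le-\ln(1-\rho)$ and $\max\{4e,8e^{3/2}\}<36$.

*The choice of type.* Given $f$ and $d$, put $k=n_{d+1}(f)$ and

$$d_j=|\{s:\ 1\le s\le d,\ n_s(f)\ge e^js\}|.$$

Since $n_s(f)/s$ is non-increasing in $s$, the set being counted is $\{1,\dots,d_j\}$. If $d_j=d$ then $n_{d_j+1}(f)=k$, and otherwise $n_{d_j+1}(f)<e^j(d_j+1)$. Moreover

$$\sigma=\sum_{j\ge1}d_j=\sum_{s=1}^d\Big\lfloor\ln_+\frac{n_s(f)}s\Big\rfloor.$$

So $f$ has this type, and (4) gives the result. ∎

To pass from the proposition to $\Phi$ we need some elementary relations between the quantities of Definition 1.2.

**Lemma 4.2** *For any sequence of margins, $h\le\Phi$, $n_{h+1}\le h$, and $n_s\ge h$ for $1\le s\le h$. Furthermore,*

$$\sum_{s=1}^h\ln\frac{n_s}s\ \le\ \Phi\ \le\ \sum_{s=1}^h\Big(1+\ln\frac{n_s}h\Big).$$

**Proof:** The indices with $c_i\ge i$ are $1,\dots,h$. Hence $c_i\ge h$ for $i\le h$ and $c_i\le h$ for $i>h$, which gives the first three assertions. The integer $\min\{i,c_i\}$ is at most $h$, and it counts the $s\ge1$ with $s\le i\le n_s$. Therefore

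$$\Phi=\sum_{s=1}^h\sum_{i=s}^{n_s}\frac1i=h+\sum_{s=1}^h\sum_{i=h+1}^{n_s}\frac1i.$$

The first inner sum is at least $\ln(n_s/s)$, and the second is at most $\ln(n_s/h)$. ∎

We can now state the main result.

**Theorem 4.3** *Let $\mathcal F$ be any class of real-valued functions and $P$ any distribution. Fix $\theta\in\mathbb R$, $\delta\in(0,1)$ and $\alpha\in(0,1]$. With probability at least $1-\delta$ over training sequences of length $m$, every $f\in\mathcal F$ satisfies*

$$\mathrm{er}(f)\le\frac{1+\alpha}m\Big(\Phi(f)+\ln\frac1\delta+3\big(h(f)+1\big)\ln\frac{66}\alpha\Big).\tag{5}$$

*In particular, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

$$\mathrm{er}(f)\le\frac{23}m\Big(\sum_{i=1}^m\min\Big\{1,\frac{\mathrm{fat}(\gamma_i(f)/2)}i\Big\}+\ln\frac e\delta\Big).\tag{6}$$

**Proof:** Apply Proposition 4.1 with $\eta=\alpha/11$, $\rho=e^{-\eta}$ and $d=h=h(f)$. By Lemma 4.2 the sum over $s$ is at most $\Phi(f)$, and

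$$n_{h+1}(f)\ln\frac1{1-\rho}+\ln\frac1\rho\le h\ln\frac2\eta+\eta\le(h+1)\ln\frac6\eta.$$

Since $e^{7\eta}\le2^\alpha\le1+\alpha$, we obtain (5). For (6), take $\alpha=1/4$ and use $h\le\Phi(f)$ and $\frac54(1+3\ln264)<23$. ∎

### 4.1 Optimality

For each possible fat-shattering function, a single class shows that Theorem 4.3 is tight at all sample sizes and all margin distributions.

**Theorem 4.4** *Let $\phi:(0,\infty)\to\{0,1,\dots,\infty\}$ be non-increasing, and let $\theta=0$. There is a class $\mathcal F_\phi$ with $\mathrm{fat}_{\mathcal F_\phi}=\phi$ that has the following property. Take any $m$, any $\alpha\in(0,1]$ and any sequence $\gamma_1\le\dots\le\gamma_m$, with associated quantities $\Phi$ and $h$. Then there is a finitely supported distribution under which, with probability at least $1/2$, some $f\in\mathcal F_\phi$ satisfies $\gamma_i(f)\ge\gamma_i$ for all $i$ and*

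$$\mathrm{er}(f)\ge\frac1m\max\Big\{\frac\Phi{800},\ (1-\alpha)\Phi-2h\ln\frac{28}\alpha\Big\}.\tag{7}$$

**Proof:** See Appendix A. ∎

The confidence term is needed as well. A function with margin 0 on a set of probability $\epsilon$, and a large margin elsewhere, shows only large margins with probability $(1-\epsilon)^m$. Such functions are available in $\mathcal F_\phi$.

Consider, then, the bounds that hold with confidence $1-\delta>1/2$ for all classes with fat-shattering function $\phi$, and that do not deteriorate when a margin increases. At every margin sequence, the best value such a bound can take is within an absolute constant factor of

$$\min\Big\{1,\ \frac{\Phi+\ln(1/\delta)}m\Big\}.$$

By (5) and (7), that value is $(1+o(1))\Phi/m$ whenever $h+\ln(e/\delta)=o(\Phi)$.

This is a worst-case statement about the error itself. A particular class or algorithm may do better, as in [11, 13]. Nor do we determine the lower order difference between true and training error when training errors dominate $\Phi$, which for a single margin level and halfspaces is done in [14].

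## 5 Slack Variables and Training Losses

Most algorithms minimise a sum of losses of the margins. Our two theorems determine what such a sum guarantees.

**Definition 5.1** *A* margin loss *is a continuous non-increasing function $\ell:\mathbb R\to[0,\infty)$ that tends to $\infty$ at $-\infty$ and to $0$ at $+\infty$. For $u>0$ let $\ell^{-1}(u)=\min\{\gamma:\ell(\gamma)\le u\}$. The* training loss *of $f$ is $\sum_i\ell(\gamma_i(f))$.*

**Theorem 5.2** *For a margin loss $\ell$ and $L>0$ put*

$$\Phi_\ell(L)=\sum_{i=1}^m\min\Big\{1,\ \frac1i\,\mathrm{fat}\Big(\frac{\ell^{-1}(L/i)}2\Big)\Big\}.$$

*(a) With probability at least $1-\delta$, for all $\ell$ and $L$, every $f\in\mathcal F$ with training loss at most $L$ has $\mathrm{er}(f)\le23(\Phi_\ell(L)+\ln(e/\delta))/m$.*

*(b) For the class $\mathcal F_\phi$ and any $\ell$, $L$ and $m$, there is a distribution under which, with probability at least $1/2$, some function has training loss at most $L$ and error at least $\Phi_\ell(L)/(800m)$.*

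**Proof:** Each of the $i$ smallest margins has loss at least $\ell(\gamma_i(f))$. Hence $i\,\ell(\gamma_i(f))\le L$, that is, $\gamma_i(f)\ge\ell^{-1}(L/i)$. Part (a) now follows from (6). Part (b) is proved in Appendix A. ∎

The loss $\ell(u)=\max\{0,\gamma-u\}^p$ gives the optimal form of Theorem 2.1. The case $p=2$ is the quadratic soft margin and the case $p=1$ is the box constraint.

**Corollary 5.3** *With probability at least $1-\delta$, for all $f\in\mathcal F$ and all $\gamma,p>0$, writing $D=D_p(f,\gamma)$,*

$$\mathrm{er}(f)\le\frac{23}m\Big(\sum_{i=1}^m\min\Big\{1,\ \frac1i\,\mathrm{fat}\Big(\frac{\gamma-Di^{-1/p}}2\Big)\Big\}+\ln\frac e\delta\Big).\tag{8}$$

*In particular, for every $0<\beta<\gamma/2$ and every integer $d$ with $\max\{1,\mathrm{fat}(\beta)\}\le d\le m$,*

$$\mathrm{er}(f)\le\frac{23}m\Big(\Big(\frac D{\gamma-2\beta}\Big)^p+d\ln\frac{em}d+\ln\frac e\delta\Big).\tag{9}$$

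**Proof:** As above, $\gamma_i(f)\ge\gamma-Di^{-1/p}$, which gives (8). The terms with $i<(D/(\gamma-2\beta))^p$ are each at most 1. The others are at most $\min\{1,d/i\}$, and so have sum at most $d\ln(em/d)$. ∎

Compared with Theorem 2.1, the simplified form (9) removes both logarithms from the slack term and one from the dimension term. It also replaces $\gamma/16$ by any scale below $\gamma/2$ and drops the side conditions. By Theorem 5.2(b), the full form (8) is optimal up to a constant for every $D>0$, $\gamma$, $p$ and fat-shattering function.

If $1\le d=\mathrm{fat}(\gamma/2)\le m$, the sum in (8) is at least $d\ln(m/d)$. So no bound in terms of a slack norm can avoid this logarithm. A loss that continues to reward margins beyond $\gamma$ can avoid it.

**Corollary 5.4** *Suppose that $\mathrm{fat}(\gamma)\le(A/\gamma)^a$ for all $\gamma>0$, where $a>1$. With probability at least $1-\delta$, for all $f\in\mathcal F$ and all $\lambda>0$,*

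$$\mathrm{er}(f)\le\frac{23}m\Big(6\sum_{i=1}^m\ln\big(1+e^{-\lambda\gamma_i(f)}\big)+\frac{(2\lambda A)^a}{a-1}+\ln\frac{e^2}\delta\Big).$$

**Proof:** Let $L>0$ be the sum of logarithms in the statement. For $i\ge L$ we have $e^{-\lambda\gamma_i(f)}\le e^{L/i}-1\le2L/i$, so $\lambda\gamma_i(f)\ge\ln(i/(2L))$. We bound the first $\lceil2eL\rceil$ terms of $\Phi(f)$ by 1 and the rest by an integral:

$$\Phi(f)\le2eL+1+\int_{2eL}^\infty\frac{(2\lambda A)^a\,dx}{x\,\ln^a(x/(2L))}=2eL+1+\frac{(2\lambda A)^a}{a-1}.$$

Now apply (6). ∎

The same bound holds for the exponential loss, which is larger than the logistic loss. The hypothesis holds with $a=2$ for any class whose Rademacher average on every $n$ points is at most $A/\sqrt n$, because that average is at least $\gamma$ on a $\gamma$-shattered set. This covers voting classifiers and the usual norm-bounded neural networks. For such classes the bounds of Srebro, Sridharan and Tewari [20], which also control the expected loss, multiply $A^2$ by $\log^3m$.

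Corollary 5.4 cannot be obtained from a single scale. Consider any bound, valid for all classes with fat-shattering function $\phi$ at a fixed $\delta<1/2$, that uses only one fact of the form "at most $k$ margins are below $\gamma$". The pair $k$, $\gamma>0$ may be chosen after seeing the data. Theorem 4.4, applied to $k$ zeros followed by $m-k$ copies of $\gamma$, shows that the bound is at least

$$\frac1{800m}\Big(k+\sum_{i=k+1}^m\min\{1,\phi(\gamma/2)/i\}\Big).\tag{10}$$

Now let $N$ be a large integer, and take $m=N^2$, $\phi(\gamma)=\lfloor N/\gamma^2\rfloor$ and margins $\gamma_i=2\ln_+(i/N)$. Their logistic loss is at most $\sum_ie^{-\gamma_i}\le2N$, so Corollary 5.4 gives an error of $O(N/m)$.

In (10), either $k+1>N\ln N$, or $\gamma\le\gamma_{k+1}\le2\ln\ln N$ and hence $\phi(\gamma/2)\ge\lfloor N/(\ln\ln N)^2\rfloor$. In both cases (10) is at least a constant times

$$\frac Nm\cdot\frac{\ln m}{(\ln\ln m)^2}.$$

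Every single-scale bound therefore loses almost a full logarithm on these margins.

## 6 Regression

Let $P$ now be a distribution on $X\times\mathbb R$. We bound the probability that $f$ misses its target by $\theta$ or more. As in [18], this is done by a reduction to classification. Let $e_1(f)\ge\dots\ge e_m(f)$ be the training residuals $|f(x)-y|$ in decreasing order.

**Theorem 6.1** *Fix $\theta>0$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

$$P\{|f(x)-y|\ge\theta\}\le\frac{46}m\Big(\sum_{i=1}^m\min\Big\{1,\ \frac1i\,\mathrm{fat}_{\mathcal F}\Big(\frac{\theta-e_i(f)}2\Big)\Big\}+\ln\frac{2e}\delta\Big).$$

**Proof:** Let $\mathcal F_+$ and $\mathcal F_-$ be the classes of functions $(x,y)\mapsto\pm(f(x)-y)$ on $X\times\mathbb R$. At two points with the same $x$, the difference of the values does not depend on $f$. No shattered set can therefore contain both. Shifting and, if necessary, reflecting the levels then shows that $\mathrm{fat}_{\mathcal F_\pm}\le\mathrm{fat}_{\mathcal F}$.

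Give every example the label $-1$ and use the threshold $\theta$. In either class the margin at $(x,y)$ is at least $\theta-|f(x)-y|$. The two error events together make up $\{|f(x)-y|\ge\theta\}$. Apply (6) to each class with $\delta/2$ and add the results. ∎

For least squares with residual sum of squares $Q$ we have $e_i(f)\le\sqrt{Q/i}$. Take $0<\beta<\theta/2$ and an integer $d$ with $\max\{1,\mathrm{fat}(\beta)\}\le d\le m$. The argument of Corollary 5.3 bounds the sum in Theorem 6.1 by $Q/(\theta-2\beta)^2+d\ln(em/d)$. This improves Theorem 5.2 of [18] in the same ways that (9) improves Theorem 2.1.

## Appendix A

The lower bounds place the errors on points that the sample has missed, as in the coupon collector arguments of [4, 10]. We use $h$ such constructions side by side, each with its own margin and its own size.

**Lemma A.1** *Let $1\le u\le m$ and $0<a\le1+\ln u$, and suppose that $\pi=44ae^a/u\le1$. If each of $M=\lfloor u/(8a)\rfloor$ points has probability $a/m$, then a sample of size $m$ contains all of them with probability at most $\pi$.*

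**Proof:** The condition on $\pi$ gives $a\le u/8$, so $M\ge u/(16a)$ and $a/m\le1/8$. Also $a^2/m\le(1+\ln u)^2/u\le4/e$. Since $\ln(1-z)\ge-z-\frac47z^2$ for $0\le z\le1/8$, a given point is missed with probability

$$q=(1-a/m)^m\ge e^{-a-1}.$$

Two given points are both missed with probability $(1-2a/m)^m\le q^2$. The number of missed points thus has mean $Mq$ and variance at most $Mq$. By Chebyshev's inequality it is zero with probability at most $1/(Mq)\le16ae^{a+1}/u\le\pi$. ∎

**Proof of Theorem 4.4:** *The class.* Put $\phi(\gamma)=\infty$ for $\gamma\le0$. Let $X$ consist of the triples $(s,v,j)$ in which $s\ge0$ and $j\ge1$ are integers, $v\ge0$ is real, and $\phi(v/2)\ge s$. Call $E\subseteq X$ *admissible* if it has no point with first coordinate 0, and at most one point with each other first coordinate. The class $\mathcal F_\phi$ consists of the functions

$$f_E(s,v,j)=\begin{cases}0&\text{if }(s,v,j)\in E,\\-v&\text{otherwise,}\end{cases}$$

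for admissible $E$. All labels will be $-1$. So $f_E$ misclassifies the points of $E$ and has margin $v$ at every other point $(s,v,j)$.

Each point of a $\gamma$-shattered set takes two values at least $2\gamma$ apart. It therefore has $v\ge2\gamma$ and $1\le s\le\phi(v/2)\le\phi(\gamma)$. Some $f_E$ takes the higher value 0 on the whole set, so the first coordinates are distinct. Hence $\mathrm{fat}(\gamma)\le\phi(\gamma)$. Conversely, the points $(s,2\gamma,1)$ with $1\le s\le\phi(\gamma)$ are $\gamma$-shattered about the level $-\gamma$. Thus $\mathrm{fat}=\phi$.

*The distribution.* For $1\le s\le h$ put

$$v_s=\max\{\gamma_{n_s},0\},\qquad u_s=n_s/h,\qquad b_s=1+\ln u_s.$$

Then $\phi(v_s/2)=c_{n_s}\ge s$. Lemma 4.2 gives $1\le u_s\le m$ and $\sum_sb_s\ge\Phi$.

Numbers $a_s\in[0,b_s]$ will be chosen below. If $a_s>0$, *block* $s$ consists of the points $(s,v_s,j)$ with $1\le j\le\lfloor u_s/(8a_s)\rfloor$, each given probability $a_s/m$. If $a_s=0$ the block is empty. Block $s$ has probability at most $n_s/(8hm)$, so the blocks together have probability at most $1/8$. The remaining probability is placed on a point $(0,v_0,1)$ with $v_0\ge\max\{\gamma_m,0\}$. If $h=0$ then $\Phi=0$ and the theorem is immediate, so assume $h\ge1$.

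Given the sample, let $E$ contain one missed point from each block that has one, and take $f=f_E$. Every training example in block $s$ then has margin $v_s$.

*The margins.* Let $N_s$ be the number of training examples in blocks $s,\dots,h$. It is binomial, and its mean is at most $n_s/8$ because the sequence $(n_s)$ is non-increasing. Chebyshev's inequality gives

$$\Pr\{N_s>n_s\}\le\frac{n_s/8}{(7n_s/8)^2}\le\frac8{49h}.$$

So with probability at least $5/6$ we have $N_s\le n_s$ for all $s\le h$. Suppose that this holds, and fix $i$. A training example with margin below $\gamma_i$ lies in a block $s$ with $\gamma_{n_s}<\gamma_i$, and hence with $n_s<i$. If there are such examples, let $s$ be the first block containing one. Their number is at most $N_s\le n_s<i$. Therefore $\gamma_i(f)\ge\gamma_i$.

*The error.* Suppose that for some $\pi\le1/8$, every $s$ with $a_s>0$ satisfies

$$\pi_s:=44a_se^{a_s}/u_s=44e\,a_se^{a_s-b_s}\le\pi.$$

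By Lemma A.1, the sum of $a_s$ over the blocks with no missed point has expectation at most $\pi\sum_sa_s$. By Markov's inequality, with probability at least $3/4$,

$$m\,\mathrm{er}(f)\ge(1-4\pi)\sum_{s=1}^ha_s.\tag{11}$$

We make two choices of the $a_s$, using $be^{-\kappa b}\le1/(e\kappa)$ in each.

First let $a_s=b_s/400$. Then $\pi_s\le44/399<1/8$, and (11) with $\pi=1/8$ gives $m\,\mathrm{er}(f)\ge\Phi/800$.

Next let $a_s=\max\{0,(1-\alpha/2)b_s-2\ln(28/\alpha)\}$. When $a_s>0$,

$$\pi_s\le44e\,b_se^{-\alpha b_s/2}\Big(\frac\alpha{28}\Big)^2\le\frac{88\alpha}{784}\le\frac\alpha8.$$

Now (11) with $\pi=\alpha/8$ gives

$$m\,\mathrm{er}(f)\ge\Big(1-\frac\alpha2\Big)^2\Phi-2h\ln\frac{28}\alpha\ge(1-\alpha)\Phi-2h\ln\frac{28}\alpha.$$

We use whichever choice attains the maximum in (7). The statements about the margins and the error hold together with probability at least $1-\frac16-\frac14>\frac12$. ∎

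**Proof of Theorem 5.2(b):** Use the construction above with $\gamma_i=\ell^{-1}(L/i)$, so that $\Phi=\Phi_\ell(L)$, and with $a_s=b_s/400$. Take $v_0$ so large that $m\,\ell(v_0)\le L/8$.

A training example in block $s$ has loss $\ell(v_s)\le\ell(\gamma_{n_s})\le L/n_s$, and the expected number of such examples is at most $n_s/(8h)$. The expected training loss of $f$ is therefore at most $L/8+L/8$. By Markov's inequality the training loss is at most $L$ with probability at least $3/4$. By (11), $m\,\mathrm{er}(f)\ge\Phi_\ell(L)/800$ with probability at least $3/4$. Both hold with probability at least $1/2$. ∎
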